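# Noether's Learning Dynamics at Late Times: A Phase Transition in Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay shrinks a normalized filter, and kinetic symmetry breaking inflates it. In the Lagrangian model of Tanaka and Kunin, an assumed balance between the two makes the filter's squared angular velocity equal to the weight decay $\kappa$, in natural units. We ask what this noiseless, continuous-time model does when no balance is assumed. The balance is never reached, and a continuous phase transition takes its place. For one filter, any smooth Morse loss on the sphere and almost every initial condition, the norm collapses, the direction converges to a local minimum, and the mean square angular velocity tends to $(\kappa-2/9)_+$. Above the threshold, the norm and the envelope of the excess loss decay at rates $1/3$ and $2/3$, whatever the curvature and the weight decay. For almost every solution converging to a minimum whose leading term is positive definite of degree $p$, the threshold is $\frac14-\frac1{4(p+1)^2}$. It remains $2/9$ for coupled filters that start at rest and converge to a nondegenerate minimum. We also find the exact generic convergence exponent of Nesterov's equation with damping $a/s$ on Morse scale-invariant losses. It is $\max\{1,\frac23(1+a),a\}$, compared with $a$ when the norm is frozen.

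---

A normalization layer makes the loss blind to the length of a filter, but the learning rule still sees that length. Tanaka and Kunin [1] call this mismatch *kinetic symmetry breaking* (KSB). They model gradient descent with learning rate $\eta$, momentum $\beta$ and weight decay $k$ by the Lagrangian

$$\mathcal L=e^{\mu t/m}\Big[\tfrac m2|\dot q|^2-f(q)-\tfrac k2|q|^2\Big],\qquad m=\tfrac{\eta(1+\beta)}2,\quad \mu=1-\beta .$$

Their Noether's learning dynamics (NLD) shows that any motion of the filter's direction pushes its norm outward.

**The assumed steady state.** If this push balances weight decay, the squared angular velocity is $k/m$ [1, SI C.2]. This agrees with the rotational equilibrium observed in stochastic training [3,4]. But the Lagrangian has no source of energy, so it is unclear what would sustain the motion. *Can symmetry breaking alone keep a filter moving, and at what speed?*

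**Two competing effects.** Friction damps oscillations around a minimum, while a shrinking norm raises their frequency and compresses them. We determine which effect wins, for every positive weight decay.

- **Sec. 1. There is no steady state.** With one filter, every global solution collapses to zero norm.
- **Sec. 2. An adiabatic invariant produces a phase transition.** At isolated minima with a positive definite leading term, we find the threshold and the limiting angular speed.
- **Sec. 3. Coupled filters share the threshold,** if they start at rest and converge to a nondegenerate minimum.
- **Sec. 4. KSB speeds up Nesterov's equation at weak damping.** At nondegenerate minima, it improves the exponent exactly when $a<2$.

## 1 The broken symmetry admits no steady state

**Natural units.** Let $f$ be smooth on $\mathbb R^N\setminus\{0\}$, $N\ge2$, with $f(cq)=f(q)$ for $c>0$. Measuring time in units of $m/\mu$ and $q$ in units of $\sqrt m/\mu$ gives

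$$\ddot q+\dot q+\kappa q+\nabla f(q)=0,\qquad \kappa=mk/\mu^2>0. \tag{1}$$

A solution is *global* if it exists for all $t\ge0$. "Almost every" refers to Lebesgue measure on initial positions and velocities.

**Polar form.** Write $q=r\theta$ with $|\theta|=1$, and set $y=\dot r/r$ and $K=\frac12r^2|\dot\theta|^2$. Then

$$\ddot r+\dot r+\kappa r=2K/r,\qquad\text{equivalently}\qquad |\dot\theta|^2=\dot y+y^2+y+\kappa, \tag{2}$$

$$\tfrac{d}{dt}(r^2\dot\theta)+r^2\dot\theta=-\nabla f(\theta)-2K\theta. \tag{3}$$

Equation (3) retains the term in $\dot r\dot\theta$ that [1] drops as higher order. The angular energy $H=K+f$ and the total energy $E=\frac12\dot r^2+\frac\kappa2r^2+H$ satisfy

$$\dot H=-2(1+y)K,\qquad \dot E=-|\dot q|^2,\qquad \tfrac{d}{dt}\big(r\dot r+\tfrac12r^2\big)=|\dot q|^2-\kappa r^2. \tag{4}$$

The last identity is NLD for scale symmetry. Its symmetry-breaking term equals the dissipated power, so

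$$\tfrac{d}{dt}\Big(\tfrac12|q+\dot q|^2+\tfrac\kappa2r^2+f\Big)=-\kappa r^2. \tag{5}$$

The bracket is bounded below, which rules out a steady positive norm.

**Theorem 1.** *Almost every solution of (1) is global. Every global solution has $q\to0$, $\dot q\to0$ and $\nabla f(\theta)\to0$. If $f$ is Morse on the sphere, then $\theta$ converges to a local minimum for almost every solution.*

The proof is in SI A. The theorem leaves the angular velocity undetermined, because $|\dot\theta|=\sqrt{2K}/r$ is a ratio of two vanishing quantities.

## 2 An adiabatic invariant produces a phase transition

**Where the threshold comes from.** We begin with a heuristic. Near a nondegenerate minimum with $f=0$, the direction oscillates at frequencies proportional to $1/r$. The action $rH$ is then an adiabatic invariant, except that friction reduces it by a factor $e^{-t}$. On average $2K=H$, so (2) becomes

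$$\ddot r+\dot r+\kappa r\approx Je^{-t}/r^2 .$$

For $r\approx e^{-\lambda t}$, the right side is negligible precisely when $\lambda<1/3$. The rate set by weight decay alone solves $\lambda(1-\lambda)=\kappa$, and it reaches $1/3$ at $\kappa=2/9$. Beyond that point the oscillations hold up the norm.

**Minima of order $p$.** A point $e$ of the sphere is a *minimum of order $p$* if, in local coordinates $z$ centered at $e$,

$$f=f(e)+f_p(z)+O(|z|^{p+1}),$$

where $f_p$ is a positive definite homogeneous polynomial of degree $p$. Order $2$ means nondegenerate. We normalize $f(e)=0$.

A solution is *captured* by $e$ if it is global, $\theta\to e$, and $\theta$ is not constant. Low-energy solutions near $e$ stay near $e$, so by Theorem 1 each such minimum captures a set of positive measure. Define

$$\lambda_p=\frac p{2p+2},\qquad \kappa_p=\lambda_p(1-\lambda_p)=\frac14-\frac1{4(p+1)^2},\qquad
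\lambda=\begin{cases}\frac12\big(1-\sqrt{1-4\kappa}\big),&\kappa<\kappa_p,\\ \lambda_p,&\kappa\ge\kappa_p.\end{cases}$$

**Theorem 2.** *Let $e$ be a minimum of order $p$. The following hold for every solution captured by $e$ if $p=2$, and for almost every such solution if $p>2$.*

*(a) The mean square angular velocity converges:*

$$\boxed{\ \lim_{t\to\infty}\int_t^{t+1}|\dot\theta|^2\,dt'=(\kappa-\kappa_p)_+\ }$$

*If $\kappa<\kappa_p$, then $|\dot\theta|$ decays exponentially.*

*(b) For some $A>0$, we have $r\sim Ae^{-\lambda t}$ if $\kappa\ne\kappa_p$, and $r\sim A\,t^{(p+2)/(4p+4)}e^{-\lambda t}$ if $\kappa=\kappa_p$.*

*(c) If $p=2$ or $\kappa\ge\kappa_p$, then $J=e^t\,r\,H^{1/2+1/p}$ tends to a limit $J_\infty\in(0,\infty)$, and $\int_t^{t+1}f/H\,dt'\to 2/(p+2)$.*

Part (c) makes $H$ a sharp envelope for the loss. For a Morse loss, Theorems 1 and 2 describe almost every solution. Up to positive constants, the asymptotics are as follows.

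| | norm $r$ | loss envelope $H$ | limiting mean square angular velocity |
|---|---|---|---|
| $\kappa<2/9$ | $e^{-\lambda t}$ | $e^{-(1-\lambda)t}$ | $0$ |
| $\kappa=2/9$ | $t^{1/3}e^{-t/3}$ | $t^{-1/3}e^{-2t/3}$ | $0$ |
| $\kappa>2/9$ | $e^{-t/3}$ | $e^{-2t/3}$ | $\kappa-2/9$ |

**What the proof must overcome.** The Hessian modes can resonate, the norm can rebound from arbitrarily close to zero, and the action might tend to zero. The proof (SI B and C) uses one virial identity in place of separate modes, so it needs no nonresonance condition. A logarithmic estimate controls the rebounds. For $p>2$, Liouville's theorem excludes the solutions with too little action.

Theorem 2 has three physical consequences.

1. Above the threshold, the direction converges without slowing down. Its oscillations become smaller and faster in compensating proportions.
2. In the original units, the steady-state value $k/m$ is replaced by $(k/m-\kappa_p\mu^2/m^2)_+$.
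3. The threshold ignores the size of the curvature but detects its order: $\kappa_2=2/9$, $\kappa_4=6/25$, and $\kappa_p$ increases to the critical damping value $1/4$.

## 3 Coupled filters share the threshold

Now let $q=(q_1,\dots,q_n)$, with $f$ smooth and invariant under positive scaling of each filter $q_i=r_i\theta_i$. Minima and capture refer to the product of spheres. Equations (2) and (3) hold for each filter. We put $K=\sum_iK_i$, so that $\dot H=-2\sum_i(1+y_i)K_i$.

**Theorem 3.** *Suppose that a solution starts at rest and is captured by a nondegenerate minimum.*

*(a) If $\kappa<2/9$, each $e^{\lambda t}r_i$ has a positive limit and each $|\dot\theta_i|$ decays exponentially.*

*(b) If $\kappa>2/9$, then $H=O(e^{-2t/3})$ and*

$$\liminf_{T\to\infty}\frac1T\int_0^T\sum_i|\dot\theta_i|^2\,dt\ \ge\ \kappa-\frac29 .$$

The proof is in SI D. The bound is attained when the loss is a sum over filters, $\kappa\le1/4$, and all filters but one start at their minimizers. We do not determine the speeds of individual coupled filters.

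## 4 Symmetry breaking speeds up Nesterov's equation

**An exact equivalence.** Return to one filter, and consider Nesterov's equation [9] without weight decay:

$$x''+\frac as\,x'+\nabla f(x)=0,\qquad s\ge1,\quad a>0. \tag{6}$$

By scale symmetry, the substitution $x=sq/(1+a)$, $t=(1+a)\log s$ turns (6) into (1) with $\kappa=a/(1+a)^2$. The dampings $a$ and $1/a$ therefore give the same dynamics in different variables. The phase $\kappa>2/9$ is the window $1/2<a<2$.

**Corollary 4.** *Let $f$ be Morse on the sphere. For almost every solution of (6), the direction converges to a local minimum $e$, and*

$$\limsup_{s\to\infty}\frac{\log(f-f(e))}{\log s}=-\max\Big\{1,\ \tfrac23(1+a),\ a\Big\}.$$

*If (6) is constrained to a sphere, every nonconstant solution converging to a local minimum has the value $-a$ instead.*

The proof is in SI E. This is a rigorous counterpart, for Nesterov's equation, of the experiment in [1] that compares free and frozen norms. The free norm gives a better exponent exactly when $a<2$.

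**Relation to discrete steps.** Put $h=1-\beta$. After rescaling $q$ by $h/\sqrt\eta$, heavy-ball descent is the semi-implicit Euler scheme for (1), with step $h$ and $\kappa=\eta k/h^2$. The scheme converges on bounded time intervals to any global solution. Hence, for a solution covered by Theorem 2,

$$\lim_{t\to\infty}\ \lim_{h\to0}\ \ h\sum_{t\le jh<t+1}\frac{|\theta_{j+1}-\theta_j|^2}{h^2}=(\kappa-\kappa_p)_+ .$$

For $\eta=0.1$ and $k=5\times10^{-4}$, the value $\kappa=2/9$ corresponds to $\beta=0.985$.

The order of limits matters. At a fixed step size, a nondegenerate minimum becomes unstable once $r$ falls to order $h$. We claim nothing about that later stage or about gradient noise.

## 5 Related works and future directions

**Rotational equilibrium.** Li and Arora [2] derive the equilibrium angular update assuming that certain time averages converge. Wan et al. [3] prove convergence to it assuming a steady gradient statistic bounded away from zero and $\eta k<(1-\sqrt\beta)^2$. Kosson et al. [4] and Wen et al. [5] treat other optimizers under statistical assumptions on the updates. These works concern discrete training. Our results concern its Lagrangian model, assume nothing about the gradient history, and cover all $\kappa>0$. To our knowledge, the transition has not been observed before. A next step is to study how weak gradient noise rounds it.

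**Norm collapse.** It is known that weight decay drives full-batch descent on normalized losses toward small norms and instability [6,7]. Our subcritical rate $\lambda$ is the usual slow root of momentum with weight decay, which Kim [8] uses as a clock for grokking. Theorem 2 shows that the norm stops following this root at $\kappa_p$, strictly before critical damping. Manifolds of minima are not covered here and would be a useful extension.

**Vanishing damping.** Aujol, Dossal and Rondepierre [10] prove the optimal rate $s^{-2pa/(p+2)}$ for convex losses with flatness of order $p$ when $a\le1+2/p$, and the rate $s^{-a}$ for quadratics. Their value $a=1+2/p$ maps to $\kappa_p$ under our substitution. For $p=2$ and $a<2$, Corollary 4 shows that scale symmetry beats the rate $s^{-a}$. Trading weight decay for exponential rescaling is due to [2], and time changes between heavy-ball and Nesterov dynamics are studied in [11].

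**Tools from mechanics.** Herbst [13] studied undamped motion in potentials of degree zero. We use McGehee's regularization [14] and a volume argument in the spirit of Saari [15]. Adiabatic invariants are classical [16], and our virial averaging parallels Turner's treatment of oscillating cosmological fields [17]. The function in (5) is, apart from the weight decay term, the Lyapunov function of [12] centered at the origin.

## 6 Conclusion

In the noiseless Lagrangian model, KSB cannot hold a filter at a steady norm. Near a minimum of order $p$, it generically holds the filter at a positive mean square angular speed exactly when $\kappa>\kappa_p$. The steady-state formula of [1] overestimates that mean square speed by the constant $\kappa_p$, which depends only on the order of the minimum.

# Supplementary Information

Constants $c,C>0$ may depend on the solution and may change from line to line. Asymptotic estimates are for sufficiently large times.

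## A Collapse of the norm

**Liouville's bound.** The flow of (1) multiplies phase volume by $e^{-Nt}$. Let $B_t$ be a measurable family of sets in phase space, and let $\tau$ be the total time that a solution spends in $B_t$. Tonelli's theorem gives

$$\int\tau\ dq(0)\,d\dot q(0)\le\int_0^\infty e^{Nt}\,\mathrm{vol}(B_t)\,dt. \tag{7}$$

If the right side is finite, almost every solution has $\tau<\infty$.

**Proof of Theorem 1.** Since $E$ is nonincreasing and $f$ is bounded, $q$ and $\dot q$ are bounded. A solution can therefore end only by reaching the origin.

Consider the initial conditions whose solutions have speed at most $v$ and reach the origin at a time in $[1/T,T]$. For small $\varepsilon$, each of them spends time at least $\varepsilon/v$ in $\{|q|\le\varepsilon,\ |\dot q|\le v\}$ before $T$. By (7), their measure is $O(\varepsilon^{N-1})$, hence zero. A countable union over $v$ and $T$ proves the first claim.

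For a global solution, (5) gives $\int r^2<\infty$. As $r$ is Lipschitz, $r\to0$. By (2), $\ddot r\ge-C$, so

$$|\dot r(t)|\le\frac{r(t+\varepsilon)+r(t-\varepsilon)}\varepsilon+C\varepsilon$$

for every $\varepsilon\in(0,1)$. Thus $\dot r\to0$.

Put $v=\dot r$ and $w=r\dot\theta$, and use the time $d\sigma=dt/r$, which also tends to infinity. Then

$$r'=rv,\quad v'=|w|^2-rv-\kappa r^2,\quad \theta'=w,\quad w'=-\nabla f(\theta)-(v+r)w-|w|^2\theta .$$

This vector field is smooth across $r=0$ and the orbit is bounded, so second derivatives are bounded. A convergent function with bounded second derivative has first derivative tending to zero. Applied to $v$, this gives $w\to0$. Applied to $w$, it gives $\nabla f(\theta)\to0$.

If $f$ is Morse, its critical points are isolated, so $\theta$ converges to one of them, say $e$. Unless $e$ is a local minimum, the linearization at $(r,v,\theta,w)=(0,0,e,0)$ has a positive eigenvalue. By the center-stable manifold theorem [18, Theorem III.7], orbits that remain near such an equilibrium lie in a $C^1$ submanifold of positive codimension. The orbits converging to it lie in countably many diffeomorphic images of that submanifold, which form a null set. ∎

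## B The virial identity and upper bounds

This section allows any number of filters. With several filters, $r$ and $\rho$ are vectors, and $r^2$, $r\dot r$, and so on are inner products.

Fix a solution captured by a minimum $e$ of order $p$. By (4) and (5), $E-f$ is integrable and $E$ converges. Since $f\to0$, we get $E\to0$. Also $H>0$ at late times. Otherwise $(\theta,\dot\theta)=(e,0)$ at some time, and uniqueness would make $\theta$ constant.

Let $X_i=\langle\theta_i,e_i\rangle\theta_i-e_i$. In local coordinates, $X=z+O(|z|^2)$, so $\langle\nabla f,X\rangle=pf+O(|z|^{p+1})$. Moreover $|z|\le Cf^{1/p}$. Define the virial

$$W=\sum_ir_i^2\langle\dot\theta_i,X_i\rangle=-\sum_ir_i^2\langle\dot\theta_i,e_i\rangle .$$

Taking the inner product of (3) with $-e_i$ and summing gives

$$\dot W+W=2K-pf+O(H^{1+1/p}),\qquad |W|\le C|r|H^{1/2+1/p}. \tag{8}$$

Put $\rho=e^{\lambda t}r$, $\xi=1-2\lambda>0$, and $\delta=\kappa-\lambda(1-\lambda)=(\kappa-\kappa_p)_+$. Let $\mathcal K,\mathcal F,\mathcal H,\mathcal W$ denote $e^{2\lambda t}$ times $K,f,H,W$. For each filter, (2) becomes

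$$\ddot\rho_i+\xi\dot\rho_i+\delta\rho_i=2\mathcal K_i/\rho_i. \tag{9}$$

**Lemma 5.** *The quantity $\dot\rho^2+\delta\rho^2+\mathcal H$ is bounded, and $\int\dot\rho^2<\infty$. If $\kappa<\kappa_p$, then $\dot\rho^2+\mathcal H$ decays exponentially. In all cases,*

$$|r|+\sqrt E\le C(1+t)e^{-\lambda t}. \tag{10}$$

**Proof.** We first obtain some exponential decay. Let $V=E+\varepsilon(r\dot r+\frac12r^2+W)$. By (8), $W=o(E)$, so $E/2\le V\le2E$ for small $\varepsilon$. By (4) and (8),

$$\dot V\le-(1-2\varepsilon)|\dot q|^2-\varepsilon\kappa r^2-2\varepsilon f+o(E)\le-\varepsilon E .$$

Hence $H^{1/p}\le Ce^{-c_0t}$ for some $c_0>0$. Equations (9), (4) and (8) now give

$$\tfrac d{dt}\big(\tfrac12\dot\rho^2+\tfrac\delta2\rho^2+\mathcal H\big)=-\xi\dot\rho^2-2\xi\mathcal K+2\lambda\mathcal F,$$

$$\dot{\mathcal W}=2\mathcal K-p\mathcal F-\xi\mathcal W+O(e^{-c_0t}\mathcal H),\qquad|\mathcal W|\le Ce^{-c_0t}|\rho|\sqrt{\mathcal H}.$$

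Let $\zeta$ be the midpoint of $[2\lambda/p,\xi]$. This interval has positive length if $\kappa<\kappa_p$, and is the single point $1/(p+1)$ otherwise. Set

$$G_0=\tfrac12\dot\rho^2+\tfrac12(\delta+e^{-c_0t})\rho^2+\mathcal H,\qquad G=G_0+\zeta\mathcal W.$$

Both $\mathcal W$ and $e^{-c_0t}\rho\dot\rho$ are $O(e^{-c_0t/2}G_0)$. Therefore $G\sim G_0$, and

$$\dot G=-\xi\dot\rho^2-2(\xi-\zeta)\mathcal K-(p\zeta-2\lambda)\mathcal F-\tfrac{c_0}2e^{-c_0t}\rho^2+O(e^{-c_0t/2}G).$$

Grönwall's inequality bounds $G$, and integration then gives $\int\dot\rho^2<\infty$. If $\kappa<\kappa_p$, then $\delta=0$ and all four displayed coefficients are negative, so $\dot G\le-cG$. Finally, boundedness of $\dot\rho$ and $\mathcal H$ implies (10). ∎

## C The adiabatic invariant and the phase transition

In this section there is one filter. Set

$$Y=1+y,\qquad \ell=\log\frac1r,\qquad \alpha=\sqrt E\,H^{1/p-1/2},\qquad \Lambda=\log J+\frac{YW}{pH}.$$

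The quantity $\alpha$ measures how far the motion is from adiabatic. From (2), (8) and $H\le E$,

$$1+|Y|\le C\frac{\sqrt E}r,\qquad|\dot Y|\le C\frac E{r^2},\qquad\frac{|W|}H\le C\frac{\alpha r}{\sqrt E},\qquad H^{1/p}\le\alpha. \tag{11}$$

In particular, $|W|+|YW|\le C\alpha H$. Thus (8) yields

$$\frac d{dt}\frac Wr=\frac{2K-pf+O(\alpha H)}r,\qquad \frac d{dt}\frac WH=\frac{2K-pf}H+O(\alpha). \tag{12}$$

**Lemma 6.** *We have $|\Lambda-\log J|\le C\alpha$. On every late interval $I$ of length at most one,*

$$\int_I|\dot\Lambda|\le C\,\big(\max_I\alpha\big)\big(1+\max_I\ell\big).$$

**Proof.** The first claim follows from (11). By (4), $\frac d{dt}\log J=Y(pf-2K)/(pH)$. Substituting (8) cancels the term in $\dot W$ and leaves

$$\dot\Lambda=\frac W{pH}\Big(\dot Y-Y+2Y^2\frac KH\Big)+O(|Y|H^{1/p})=O\big(\alpha\sqrt E/r\big).$$

It remains to show that $\int_I\sqrt E/r\le C(1+\max_I\ell)$. Since $-2E\le\dot E\le0$, the energy on $I$ is comparable to its value $E_0$ at the left endpoint. We bound each part of $\int_IE/r$.

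- Clearly $\int_Ir\le C\sqrt{E_0}$.
- Integrating (2) gives $\int_IK/r\le C\sqrt{E_0}$. Hence also $\int_I|\ddot r|\le C\sqrt{E_0}$.
- Integrating $\frac d{dt}(\ell\dot r)=\ell\ddot r-\dot r^2/r$ gives $\int_I\dot r^2/r\le C\sqrt{E_0}\max_I\ell$.
- We have $|W|/r\le C\sqrt{E_0}$ and $\alpha H\le H^{1/p}E=o(E)$. The first identity in (12) therefore gives $\int_If/r\le C\sqrt{E_0}+o(1)\int_IE/r$.

Adding these bounds and absorbing the last term gives $\int_IE/r\le C\sqrt{E_0}(1+\max_I\ell)$. Division by $\sqrt{E_0}$ finishes the proof. ∎

**Lemma 7.** *We have $\alpha\to0$ and $J\to J_\infty\in(0,\infty)$ for every captured solution if $p=2$. The same holds for almost every captured solution if $p>2$ and $\kappa\ge\kappa_p$.*

**Proof.** At late times $H\le1$, so $\ell\le t-\log J$.

*The case $p=2$.* Here $\alpha=\sqrt E$ decays exponentially. Let $M(t)=\max_{[t_1,t]}\ell$. For $t_1$ large, summing Lemma 6 over unit intervals gives

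$$|\Lambda(t)-\Lambda(t_1)|\le\tfrac12\big(1+M(t)\big).$$

Hence $M(t)\le t+C+\frac12M(t)$, so $\ell\le2t+C$. A second application of Lemma 6 shows that $\dot\Lambda$ is integrable. Thus $\log J$ has a finite limit.

*The case $p>2$, $\kappa\ge\kappa_p$.* We can write

$$\alpha=\sqrt E\,\big(Je^{-t}/r\big)^{-(p-2)/(p+2)} .$$

At any late time when $J\ge e^{-t/p}$, we have $\ell\le2t$, and (10) gives

$$\alpha\le C(1+t)^2e^{-\gamma t},\qquad\gamma=\frac1{p+1}-\frac{p-2}{p(p+2)}>0 .$$

Suppose that $J\ge e^{-t/p}$ throughout $[t_1,t_2]$. By Lemma 6, $\log J$ then stays within $o(1)$ of $\log J(t_1)$ on this interval as $t_1\to\infty$, uniformly in $t_2$. So if $J(t_1)\ge2e^{-t_1/p}$ at a sufficiently late $t_1$, continuity shows that $J>e^{-t/p}$ forever after. In that case $\alpha\to0$ and $\log J$ has a finite limit.

Every remaining solution lies, at all late times, in

$$B_t=\big\{\theta\in U,\ \ r+|\dot r|\le t^2e^{-\lambda_pt},\ \ rH^{1/2+1/p}\le2e^{-(1+1/p)t}\big\},$$

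where $U$ is a fixed small neighborhood of $e$. With $P=r^2\dot\theta$, phase volume is $dr\,d\dot r\,d\theta\,dP$. For fixed $r$, the condition $H\le H_0$ forces $|z|\le CH_0^{1/p}$ and $|P|\le r\sqrt{2H_0}$. It therefore defines an angular volume of at most $C(rH_0^{1/2+1/p})^{N-1}$. Consequently

$$e^{Nt}\,\mathrm{vol}(B_t)\le Ct^4\exp\Big[\Big(\frac1{p+1}-\frac{N-1}p\Big)t\Big].$$

This is integrable, so the remaining solutions form a null set by (7). ∎

**Proof of Theorem 2.** Part (c) follows from Lemma 7 and the second identity in (12), because $2K-pf=2H-(p+2)f$.

*Below the threshold.* By Lemma 5, $\rho\to A\ge0$. We must exclude $A=0$.

Equation (9) gives $\frac d{dt}(e^{\xi t}\dot\rho)=2e^{\xi t}\mathcal K/\rho\ge0$. If $A=0$, then $\dot\rho$ is always negative, so $e^{\xi t}\dot\rho$ is bounded. It follows that $\rho=O(e^{-\xi t})$ and $\int e^{\xi t}\mathcal K/\rho<\infty$. In the original variables,

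$$r+|\dot r|=O(e^{-(1-\lambda)t}),\qquad\int e^{2(1-\lambda)t}K\,dt<\infty .$$

For $p=2$, Lemma 7 then gives $H=Je^{-t}/r\ge ce^{-\lambda t}$, contradicting (10). For general $p$, the solution spends infinite time in the phase-space ball $B_t$ of radius $te^{-(1-\lambda)t}$ about the origin. Since $e^{Nt}\mathrm{vol}(B_t)=Ct^{2N}e^{-N\xi t}$ is integrable, such solutions form a null set.

Thus $A>0$, and $|\dot\theta|^2=2\mathcal K/\rho^2$ decays exponentially by Lemma 5.

*At and above the threshold.* Put $\nu=2p/(p+2)$. Since $\nu(1-\lambda_p)=2\lambda_p$, we have $\mathcal H=(J/\rho)^\nu$. Lemmas 5 and 7 therefore give $\rho\ge c$. By (9), $\ddot\rho$ is bounded. Together with $\int\dot\rho^2<\infty$, this gives $\dot\rho\to0$.

Let $b=\frac2{p+2}\mathcal W/\rho$. Then $b=O(\alpha\mathcal H/\rho)\to0$, and (12) gives

$$\dot b=\frac{2\mathcal K-\nu\mathcal H+O(\alpha\mathcal H)}\rho .$$

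Subtracting this from (9) yields the averaged radial equation

$$\frac d{dt}(\dot\rho-b)+\xi\dot\rho+\delta\rho=\big(\nu J_\infty^\nu+o(1)\big)\rho^{-1-\nu}. \tag{13}$$

If $\delta>0$, then $\rho$ is bounded and varies by $o(1)$ on $[t,t+1]$. Integrating (13) over that interval gives $\rho^{2+\nu}\to\nu J_\infty^\nu/\delta$.

If $\delta=0$, set $Z=\rho+(\dot\rho-b)/\xi$. Then $Z\sim\rho$, and (13) shows that $\frac d{dt}Z^{2+\nu}$ has a positive limit. Hence $\rho\sim At^{1/(2+\nu)}$, where $1/(2+\nu)=(p+2)/(4p+4)$. This completes (b).

In every case $y=-\lambda+\dot\rho/\rho\to-\lambda$. Integrating the second form of (2) gives

$$\int_t^{t+1}|\dot\theta|^2\,dt'\to\lambda^2-\lambda+\kappa=(\kappa-\kappa_p)_+ ,$$

which is (a). ∎

## D Coupled filters

**Proof of Theorem 3.** For (a), starting at rest gives $\dot\rho_i(0)>0$. By (9), each $\rho_i$ is then increasing. Lemma 5 shows that it has a finite positive limit and that $|\dot\theta_i|^2=2\mathcal K_i/\rho_i^2$ decays exponentially.

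For (b), Lemma 5 bounds $\mathcal H=e^{2t/3}H$. Put $u_i=y_i+\frac13$. By (2),

$$|\dot\theta_i|^2=\dot u_i+g(u_i),\qquad g(u)=u^2+u/3+\delta. \tag{14}$$

We always have $g(u_i)\ge0$. If $\kappa>1/4$, then $g$ is positive everywhere. Otherwise its roots are negative and $u_i(0)=1/3$, so $\dot u_i\ge-g(u_i)$ keeps $u_i$ at or above the larger root.

Let $\Theta(T)=\int_0^T\sum_i|\dot\theta_i|^2$. It suffices to consider a sequence $T\to\infty$ along which $\Theta(T)\le\delta T$. Multiply (14) by $\chi^2$, where $\chi(t)=\min(1,T-t)$, and integrate by parts. Since

$$-2\chi\dot\chi u_i+\chi^2g(u_i)\ge\tfrac12\chi^2u_i^2-C,$$

we obtain $\int_0^{T-1}\sum_iu_i^2=O(T)$. Choose $T'\in[T-2,T-1]$ with $\sum_iu_i(T')^2=O(T)$. By (14), we also have $\int_0^{T'}\sum_i|\dot u_i|=O(T)$.

Let $u=\max_iu_i$. From $\dot H=-2\sum_i(\frac23+u_i)K_i$ we get

$$\frac d{dt}\log\mathcal H\ge-u-\Big(\frac23+u\Big)\frac{K-f}H. \tag{15}$$

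By (8), $W/H\to0$ and

$$\frac{K-f}H=\frac d{dt}\frac W{2H}+o\Big(1+\sum_i|u_i|\Big).$$

Integrate the last term of (15) by parts, from a fixed late time to $T'$. The bounds on $u_i(T')$, $\int u_i^2$ and $\int|\dot u_i|$ show that the result is $o(T)$. Since $\mathcal H$ is bounded above, (15) gives $\int_0^{T'}u\ge-o(T)$.

Finally, (14) and $g(u_i)\ge0$ imply

$$\Theta(T)\ge\int_0^{T'}g(u)-O(\sqrt T)\ge\delta T'+\frac13\int_0^{T'}u-O(\sqrt T)\ge\delta T-o(T).\qquad∎$$

## E Nesterov's equation

**Proof of Corollary 4.** Let $D=s\,\frac d{ds}=(1+a)\frac d{dt}$ and $x=sq/(1+a)$. Then

$$s^2x''+asx'=\frac s{1+a}(D+1)(D+a)q,\qquad s^2\nabla f(x)=(1+a)\,s\,\nabla f(q).$$

So (6) is equivalent to (1) with $\kappa=a/(1+a)^2$. For almost every solution, Theorems 1 and 2 give $H=s^{-(1+a)(1-\lambda)+o(1)}$ and $\limsup f/H>0$. Also $f\le H$. If $1/2\le a\le2$, then $\lambda=1/3$. Otherwise $\lambda=\min(1,a)/(1+a)$. This gives the stated exponent.

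For the constrained motion, rescale to the unit sphere. Put $K=\frac12|\theta'|^2$ and $W=-\langle\theta',e\rangle$. We have $H'=-2aK/s$, so $H$ converges and $\int K/s<\infty$. As $f\to0$, it follows that $H\to0$. The calculation leading to (8) gives $|W|\le CH$ and

$$\Big(\frac WH\Big)'=2\,\frac{K-f}H+o(1).$$

Therefore

$$(\log H)'=-\frac as\Big(1+\frac12\Big(\frac WH\Big)'+o(1)\Big).$$

Integration by parts yields $H=s^{-a+o(1)}$. Since $W/H$ is bounded, $f/H$ has long-time average $1/2$. The exponent of the loss is therefore $-a$. ∎
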